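# Extreme Quantile Treatment Effects under Persistent Gaussian Confounding: Path Intersections and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational attribution studies compare extreme quantiles between two periods. Li and Castro-Camilo (2026) leave slowly varying confounders out of this comparison, because their persistence may destroy overlap. We determine when such confounders can be included, and at what cost. In our model, treatment rescales heavy conditional tails by a common factor. The tail scale is a Hölder function, of exponent at most one, of an $m$-dimensional stationary Gaussian process with roughness index $H$, sampled ever more densely on two fixed, separated periods.

The effect is consistently estimable exactly when the confounder paths of the two periods meet. This event has positive probability if and only if $mH<2$, and on it we find the minimax rate up to constants. If $mH<(2\rho+2)/(2\rho+1)$, where $\rho$ is the second-order tail parameter, the classical rate $n^{-\rho/(2\rho+1)}$ survives, even when the two realised covariate distributions are mutually singular. Our estimator, tuned with known regularity parameters, combines many quantile levels. For $1<mH<2$, every estimator confined to one deterministic threshold loses a power of $n$.

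## 1 Introduction

Many causal questions about rare events ask how a high quantile has changed between two periods. Firpo (2007) developed efficient estimation of quantile treatment effects under unconfoundedness. Zhang (2018) and Deuber et al. (2024) extended the theory into the tails. Later work covers location invariance (Yu et al., 2026), conditional effects (Wang et al., 2026) and general domains of attraction (arXiv:2612.21045; arXiv:2612.24733). This literature works with independent observations and overlapping covariate distributions.

Li and Castro-Camilo (2026) introduced a tail-calibrated inverse estimating equation (TIEE) that pools information over quantile levels. They applied it to Alpine precipitation, taking 1950–1980 as the control period and 1995–2020 as the treated period. They adjust for atmospheric circulation but omit oceanic indices such as the AMO and PDO, out of concern for positivity. A slow index visits few states in thirty years, and the states visited in the two periods may have little in common. Yet if the index affects the tail, omitting it leaves a bias that more frequent sampling does not remove.

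We ask how far any method can go in restoring these indices. We model them as an $m$-dimensional stationary Gaussian process with roughness index $H$. We assume heavy tails, a common multiplicative treatment effect, and a Hölder response to the indices with exponent $s\le1$. In this model we prove three results.

1. Consistent estimation is possible exactly when the two confounder paths meet, which requires $mH<2$.
2. When they meet, we obtain matching upper and lower bounds, including the logarithmic factor at the phase transition.
3. For $1<mH<2$, pooling quantile levels improves the exponent of the rate. This gives the principle behind TIEE a minimax justification.

For Ornstein–Uhlenbeck indices whose paths meet, adjusting for two costs nothing in rate, and three can be handled at a cost that depends on the tail. With four or more, the paths never meet.

Section 2 describes the design and earlier work. Section 3 gives the model and the estimator, and Section 4 the theory. Section 5 works out the Ornstein–Uhlenbeck case, and Section 6 concludes. Longer proofs are in Appendix A.

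**A note on notation.** The period is $d\in\{0,1\}$, the potential outcome is $Y_d$, and $Q_{Y_d}$ is its quantile function. We put $\alpha=1/H$ and $h_l=2^{-l}$. Distances to sets use the maximum norm. Constants $c,C>0$ may change between lines. They depend on the periods, the law of the indices, the kernel and the fixed parameters of the model, but not on $n$ or the unknown outcome law. All $O_P$ and $o_P$ terms are uniform over the model.

## 2 Background

Let $I_0,I_1\subset[0,1]$ be disjoint compact intervals of positive length. Let $t_{d,1},\dots,t_{d,n}$ be the midpoints of $n$ equal subintervals of $I_d$. At time $t_{d,i}$ we observe an outcome $Y_{d,i}$, fast covariates $X_{d,i}$, and the value $Z_{d,i}=Z_{t_{d,i}}$ of a slow process $Z$.

**Assumption 1 (Two-period design).** Given $Z$, the pairs $(X_{d,i},Y_{d,i})$ are independent, and $X_{d,i}$ has a law $P_d$ that does not depend on $Z$. The conditional survival function of $Y_{d,i}$ is $\bar F_d(\cdot\mid X_{d,i},Z_{d,i})$, that of the potential outcome $Y_d$. The propensity scores $\pi_d=dP_d/d(P_0+P_1)$ are at least $1/A$, for a fixed $A\ge2$.

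Write $\bar P=(P_0+P_1)/2$. Marginal quantiles refer to the covariate law $\bar P\otimes\mu$, where $\mu$ is any reference law for the indices, such as their pooled empirical law. The quantile treatment effect is $\delta(\tau)=Q_{Y_1}(\tau)-Q_{Y_0}(\tau)$.

### 2.1 Existing approaches to tails and limited overlap

For an independent sample, Hall and Welsh (1984) showed that $n^{-\rho/(2\rho+1)}$ is the best rate for the tail index under a second-order condition with parameter $\rho$. This is our benchmark.

Limited overlap can slow the estimation of average effects (Khan and Tamer, 2010). It is often handled by concentrating on the region of overlap (Crump et al., 2009). Armstrong and Kolesár (2021) give optimal procedures conditionally on the design, and arXiv:2612.45279 gives minimax rates across a gap in overlap under conditions of analytic type. Our region of overlap is random and may have measure zero. Our risk averages over the path, with the response function fixed in advance.

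The closest fixed-domain results concern spatial confounding (Datta and Stein, 2025; Huang, 2026). There the confounder is unmeasured and the exposure is a random field. Here the confounder is measured, its influence is unknown, and treatment is determined by time. We know of no earlier minimax result for this design.

### 2.2 Intersections of Gaussian paths

The threshold $mH=2$ for intersections is classical (Dvoretzky et al., 1950; Talagrand, 1998), and intersection local times are studied by Wu and Xiao (2010), among others. Klenke and Mörters (2005) show that Brownian paths that meet have positive intersection local time. We prove the versions needed for our processes, using local nondeterminism (Pitt, 1978) and Talagrand's covering idea.

## 3 Multilevel tail calibration

**Assumption 2 (Persistent confounders).** The process $Z$ is continuous, centred, stationary and Gaussian, with values in $\mathbb R^m$. For some $H\in(0,1)$, the eigenvalues of its spectral density matrix lie between two positive multiples of $(1+|\lambda|)^{-1-2H}$.

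This includes Matérn processes of smoothness $H$. The Ornstein–Uhlenbeck process, the basic model of slow climate variability (Hasselmann, 1976), has $H=1/2$.

**Assumption 3 (Tail conditions).** Fix $s\in(0,1]$ and $\rho>0$. For $y\ge A$,

$$
\bar F_d(y\mid x,z)=\kappa(x,z)\,e^{d\theta/\gamma}y^{-1/\gamma}\{1+B_d(y,x,z)\},\qquad |B_d|\le Ay^{-\rho/\gamma}. \tag{1}
$$

Here $|\theta|\le A$, both $\gamma$ and $\kappa$ lie in $[1/A,A]$, and $|\kappa(x,z)-\kappa(x,z')|\le A|z-z'|^s$.

This is a proportional tail model in the spirit of Einmahl et al. (2016). Treatment multiplies extreme quantiles by $e^\theta$, as in the scaling models used for precipitation attribution (Philip et al., 2020). The remainder $B_d$ need not be smooth in $z$. For a fixed law of $Z$, let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 3.

### 3.1 From overlap to intersection

Integrating (1) over the covariates and inverting gives, uniformly in $\mu$,

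$$
\delta(\tau)/Q_{Y_0}(\tau)=e^\theta-1+O\{(1-\tau)^\rho\}. \tag{2}
$$

When $n(1-\tau_n)=O(1)$, as in the simulations of Li and Castro-Camilo, the remainder is smaller than every rate below. Estimating the relative effect at these levels is therefore equivalent to estimating $\theta$.

Put $\bar\kappa(z)=\int\kappa(x,z)\bar P(dx)$. An inverse probability weighted contrast that omits $Z$ targets

$$
\theta+\gamma\log\frac{\sum_i\bar\kappa(Z_{1,i})}{\sum_i\bar\kappa(Z_{0,i})},
$$

and the second term generally has a nonzero random limit.

By stationarity, $Z_t$ has the same law in both periods, so overlap holds at the population level. What matters is the overlap of the realised paths. We therefore define

$$
R_d=\{Z_t:t\in I_d\},\qquad \mathcal M=\{R_0\cap R_1\ne\emptyset\}.
$$

### 3.2 The estimator

Fix an integer $J>\alpha$. Let $K$ be an even Lipschitz function supported in the unit ball of $\mathbb R^m$, with integral one and vanishing moments of orders $1,\dots,J$. Put $K_h(z)=h^{-m}K(z/h)$, $K^{(0)}=K$ and $K^{(l)}=K_{h_l}-K_{h_{l-1}}$. Define

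$$
\beta=2+\frac1\rho,\qquad L=\Big\lfloor\frac{\log_2n}{\beta s+\alpha}\Big\rfloor,\qquad a_l=(nh_l^\alpha)^{-1/\beta},\qquad q_l=a_l^{1/\rho}\quad(0\le l\le L).
$$

These choices satisfy

$$
nq_lh_l^\alpha=a_l^{-2},\qquad a_L\asymp h_L^s,\qquad q_{l+1}/q_l=2^{\alpha/(2\rho+1)}. \tag{3}
$$

Let $\bar F_n$ be the empirical survival function of all $2n$ outcomes. Let $\hat u_0$ be the smallest of $1,2,4,\dots$ with $\bar F_n(\hat u_0)\le q_0$, and set

$$
\hat u_l=\hat u_0^{\,\log q_l/\log q_0},\qquad 1/\hat\gamma=\log_2\{\bar F_n(\hat u_0)/\bar F_n(2\hat u_0)\}.
$$

Each observation is weighted according to its proximity to the other period's path:

$$
W_l(d,i)=\frac1n\sum_{j=1}^nK^{(l)}(Z_{d,i}-Z_{1-d,j}),\qquad
G_{d,l}=\frac1n\sum_{i=1}^n\frac{W_l(d,i)}{2\hat\pi_d(X_{d,i})}\mathbf 1\{Y_{d,i}>\hat u_l\}.
$$

The Pareto approximation puts the levels on a common scale:

$$
\hat S_d=\sum_{l=0}^L(\hat u_l/\hat u_0)^{1/\hat\gamma}G_{d,l},\qquad \hat\theta=\hat\gamma\log(\hat S_1/\hat S_0). \tag{4}
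$$

We set $\hat\theta=0$ if this expression is undefined.

Coarse matching is thus done at high thresholds and fine matching at lower ones. A low threshold has a large approximation bias. However, that bias enters only through a difference of kernels, and it largely cancels over the many places where the paths approach each other.

Kernel comparison of pairs follows Honoré and Powell (2005). The telescoping sum is borrowed from multilevel Monte Carlo (Giles, 2008).

## 4 Theoretical properties

Assumptions 1–3 hold throughout. For an event $E$ determined by $Z$, put

$$
\mathcal R_n(\epsilon,E)=\inf_{\tilde\theta}\sup_{P\in\mathcal P}P\big(\{|\tilde\theta-\theta|\ge\epsilon\}\cap E\big).
$$

The infimum allows estimators that know the propensity scores, the law of $Z$ and its entire path.

### 4.1 Identification

For $k\ge1$, let $N_k$ count the points of $h_k\mathbb Z^m$ within $4h_k$ of both $R_0$ and $R_1$. Let $N_0$ count the points of $\mathbb Z^m$ within distance one of $R_1$. Let $T_k$ be the fraction of the points $Z_{1,i}$ at distance less than $2h_k$ from $R_0$. The next two lemmas are proved in Appendix A.

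**Lemma 1 (Geometry of the paths).**

(i) $\mathbb EN_k\le Ch_k^{m-2\alpha}$ and $\mathbb ET_k\le Ch_k^{m-\alpha}$.

(ii) If $m\ge2\alpha$, then $P(\mathcal M)=0$.

(iii) If $m<2\alpha$, then $0<P(\mathcal M)<1$. Almost surely, the image of the uniform law on $I_0\times I_1$ under $(t_0,t_1)\mapsto Z_{t_0}-Z_{t_1}$ has a density with a Lebesgue point at the origin. Its value $\Gamma$ there is almost surely positive on $\mathcal M$.

The second lemma splits an effect into layers. Each layer acts above its own threshold and is disguised as a response to $Z$.

**Lemma 2 (Hiding an effect).** There is $c_0>0$ with the following property. Take finitely many thresholds $u_l\ge1$, any two differing by a factor of at least $2^{\alpha/(2\rho+1)}$. Take numbers $\theta_l>0$ and $b_{lk}\ge0$, $k\ge0$, such that

$$
\theta_l+\sum_kb_{lk}\le c_0u_l^{-\rho},\qquad \sum_{l,k}b_{lk}2^{ks}\le c_0. \tag{5}
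$$

Choose finite depths $k_l$, possibly depending on $Z$, with $b_{lk}>0$ for $k\le k_l$. Put

$$
U=\sum_l\theta_l^2\Big\{\sum_{k\le k_l}\frac{N_k}{b_{lk}^2}+\frac{nT_{k_l}}{u_l}\Big\}.
$$

Then

$$
\mathcal R_n\Big(\tfrac12\sum_l\theta_l,\,E\Big)\ge\tfrac12\,\mathbb E\big[\mathbf 1_E(1-C\sqrt U)_+\big].
$$

Suppose there is one layer, with threshold $1$, and estimators see each outcome only through $\max(Y,y)$ for some $y\ge2$. Then $n$ may be replaced by $n/y$ in $U$.

**Theorem 1 (No consistency without intersection).**

$$
\lim_{\epsilon\downarrow0}\,\inf_n\mathcal R_n(\epsilon,\mathcal M^c)\ge\tfrac12P(\mathcal M^c).
$$

The right-hand side is always positive, and it equals $1/2$ if $mH\ge2$.

*Proof.* Use one layer, with threshold $1$, effect $2\epsilon$ and amplitudes $b_k=c4^{-k}$. On $\mathcal M^c$ the compact sets $R_0$ and $R_1$ are a positive distance apart. Choose the depth $k$ so that $2h_k$ is smaller than this distance. Then $T_k=0$, so $U=\epsilon^2U_0$ with $U_0$ finite and independent of $n$. Lemma 2 and monotone convergence give the inequality. Lemma 1 gives the last assertion. ∎

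### 4.2 The minimax rate

For $m<2\alpha$, define

$$
m^*=\frac{2\rho+2}{2\rho+1}\,\alpha,\qquad
r_n=\begin{cases}
n^{-\rho/(2\rho+1)}, & m<m^*,\\[2pt]
n^{-\rho/(2\rho+1)}\sqrt{\log n}, & m=m^*,\\[2pt]
n^{-(s+\alpha-m/2)/(\beta s+\alpha)}, & m^*<m<2\alpha.
\end{cases} \tag{6}
$$

**Theorem 2 (Upper bound).** If $mH<2$, the estimator (4) with $\hat\pi_d=\pi_d$ satisfies

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(\{|\hat\theta-\theta|>Mr_n\}\cap\mathcal M\big)=0.
$$

The same holds with estimated propensity scores, over any subclass on which $\sup_x|\hat\pi_d(x)-\pi_d(x)|=O_P(n^{-1/2})$ uniformly.

The proof is in Appendix A.5. The rate cannot be improved.

**Theorem 3 (Lower bound).** If $mH<2$, then

$$
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\epsilon r_n,\mathcal M)\ge\tfrac12P(\mathcal M)>0.
$$

*Proof.* For a layer of depth $l$ and size $a$, take $b_k=c_1a2^{-(2\alpha-m)(l-k)/4}$ for $k\le l$, and $b_k=0$ otherwise. Here $c_1$ is a small constant. Lemma 1(i) and geometric summation give

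$$
\sum_kb_k\le Cc_1a,\qquad \sum_kb_k2^{ks}\le Cc_1ah_l^{-s},\qquad
\mathbb E\sum_{k\le l}\frac{N_k}{b_k^2}\le \frac{Ch_l^{m-2\alpha}}{c_1^2a^2}. \tag{7}
$$

Use layers $l=0,\dots,L$, with depth $l$, size $a_l$ and threshold $1/q_l$. Put

$$
e_l=a_lh_l^{\alpha-m/2}=n^{-1/\beta}h_l^{(m^*-m)/2},\qquad \bar e^2=\sum_{l=0}^Le_l^2\asymp r_n^2,\qquad \theta_l=\epsilon e_l^2/\bar e.
$$

We have $\theta_l\le\epsilon a_l$, and $\sum_la_lh_l^{-s}\le C$ by (3). Hence (5) holds for small $c_1$ and $\epsilon$. Also $nq_l\mathbb ET_l\le Ce_l^{-2}$, by (3) and Lemma 1(i). Together with (7), this gives

$$
\mathbb EU\le C\sum_l\theta_l^2e_l^{-2}=C\epsilon^2.
$$

Since $\sum_l\theta_l=\epsilon\bar e$, Lemma 2 yields $\mathcal R_n(\epsilon\bar e/2,\mathcal M)\ge P(\mathcal M)/2-C\epsilon$. ∎

Note that $\alpha<m^*<2\alpha$. When $m>\alpha$, the proof of Lemma 1(i) shows that $P(Z_t\in R_0)=0$ for every $t\in I_1$. The time-averaged covariate distributions of the two periods are then almost surely mutually singular. For $\alpha<m<m^*$, the Hall–Welsh rate is nevertheless attained on $\mathcal M$.

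### 4.3 The need for several quantile levels

Fix $M\ge1$ and deterministic thresholds $y_n\ge1$. Call an estimator *single-level* if it sees each outcome only through $\min\{\max(Y,y_n),My_n\}$. It may use the covariates in any way. This class includes every procedure based on exceedance indicators at $y_n$.

**Theorem 4 (Cost of a single level).** Suppose $1<mH<2$, and put

$$
\tilde r_n=n^{-\zeta},\qquad \frac1\zeta=\frac1\rho+\frac{2s+\alpha}{s+\alpha-m/2}.
$$

For any $M$ and $(y_n)$, Theorem 3 holds for single-level estimators with $\tilde r_n$ in place of $r_n$. Moreover, $\tilde r_n/r_n\ge n^c$ for some $c>0$ and all large $n$.

*Proof.* First suppose $y_n\le\tilde r_n^{-1/\rho}$. Use the family (10) of Appendix A.3 with one layer, threshold $u=M\tilde r_n^{-1/\rho}$ and no dependence on $z$. For small $\epsilon$, both $\theta=0$ and $\theta=\epsilon\tilde r_n$ give laws in $\mathcal P$. They give the same law to $\min(Y,u)$, so a single-level estimator cannot distinguish them.

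Otherwise $n/y_n\le n':=n\tilde r_n^{1/\rho}$, and $n'\to\infty$. Choose $l$ with $h_l\asymp(n')^{-1/(2s+\alpha)}$, so that $h_l^{s+\alpha-m/2}\asymp\tilde r_n$. Apply the last part of Lemma 2 with depth $l$, size $a=h_l^s$ in (7), and effect $\epsilon\tilde r_n$. Then

$$
\mathbb EU\le C\epsilon^2\tilde r_n^2\big(h_l^{m-2\alpha-2s}+n'h_l^{m-\alpha}\big)\le C\epsilon^2,
$$

and the lower bound follows.

Finally, $1/\zeta>\beta$ because $m>\alpha$. Also $1/\zeta>(\beta s+\alpha)/(s+\alpha-m/2)$ because $m<2\alpha$. ∎

## 5 Implications for attribution

Take Ornstein–Uhlenbeck indices and a Lipschitz response, so that $H=1/2$ and $s=1$.

| Number of slow indices | Best rate when the paths meet |
|---|---|
| $1$ or $2$ | $n^{-\rho/(2\rho+1)}$ |
| $3$, with $\rho<1/2$ | $n^{-\rho/(2\rho+1)}$ |
| $3$, with $\rho=1/2$ | $n^{-1/4}\sqrt{\log n}$ |
| $3$, with $\rho>1/2$ | $n^{-3\rho/(8\rho+2)}$ |
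| $4$ or more | The paths almost surely do not meet |

With three indices, single-level estimators cannot improve on $n^{-3\rho/(8\rho+3)}$.

Within this model, persistence alone is therefore no reason to discard a pair of indices such as the AMO and PDO. The relevant question is whether their joint trajectories in the two periods meet. These are asymptotic statements, and we make no empirical claim about the Alpine data.

## 6 Conclusion

With persistent Gaussian confounders and a common tail effect, intersection of the paths takes the place of positivity. Theorems 1–3 show exactly when the effect can be estimated and at what rate. Theorem 4 identifies a range in which combining quantile levels is necessary for that rate.

The estimator is tuned with $(s,\rho,H)$, and our analysis assumes conditionally independent outcomes. Adaptation, confidence intervals, smoothness above one and effects that vary with the indices remain open.

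## Appendix A Proofs for Section 4

### A.1 Gaussian preliminaries

For $\psi\in C_c^\infty(\mathbb R)$, times $t_j$ and vectors $v_j\in\mathbb R^m$, Fourier inversion and the Cauchy–Schwarz inequality give

$$
\Big|\sum_j\psi(t_j)v_j\Big|^2\le C\operatorname{Var}\Big(\sum_jv_j^\top Z_{t_j}\Big)\int|\hat\psi(\lambda)|^2(1+|\lambda|)^{1+2H}d\lambda. \tag{8}
$$

We use four consequences of Assumption 2.

**(G1)** If $|t_1-t_j|\ge\eta$ for all $j\ne1$, where $\eta\le1$, the variance in (8) is at least $c\eta^{2H}|v_1|^2$. To see this, take a bump of radius $\eta$ at $t_1$.

**(G2)** Take $\psi=0$ on $I_0$ and $\psi=1$ on $I_1$. For times in $I_0\cup I_1$, the variance is then at least $c|\sum_{t_j\in I_1}v_j|^2$. So on $I_0\cup I_1$ we may realise the process as

$$
Z_t=Z_t^\circ+\xi\,\mathbf 1\{t\in I_1\},
$$

with $\xi\sim N(0,c\,\mathrm{Id})$ independent of the Gaussian process $Z^\circ$. Given $Z^\circ$, the field $V(t_0,t_1)=Z_{t_0}-Z_{t_1}$ is a fixed field translated by $-\xi$. Hence any Lebesgue-null set that is defined from $V$ and $Z^\circ$, and translates with $V$, almost surely misses the origin.

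**(G3)** The upper spectral bound gives $\mathbb E|Z_t-Z_{t'}|^2\le C|t-t'|^{2H}$. By Kolmogorov's criterion, the oscillation of $Z$ on an interval of length $\eta$ has $L^p$ norm at most $C_p\eta^H$, for every $p<\infty$.

**(G4)** For $t_d,t_d'\in I_d$, let $\sigma_-$ and $\sigma_+$ be the smaller and larger of $|t_0-t_0'|^H$ and $|t_1-t_1'|^H$. By (G1),

$$
\operatorname{Cov}(Z_{t_0},Z_{t_1},Z_{t_0'},Z_{t_1'})\succeq c\sigma_-^2\,\mathrm{Id}.
$$

Write $V=V(t_0,t_1)$ and $V'=V(t_0',t_1')$. By (G1) and (G2),

$$
\operatorname{Var}\{v^\top V+w^\top(V'-V)\}\ge c(|v|^2+\sigma_+^2|w|^2).
$$

Thus $V$ and $V'$ have densities bounded by $C$, and $(V,V')$ has a density bounded by $C\sigma_+^{-m}$.

We also use three standard facts about a centred Gaussian measure on a separable Banach space (Bogachev, 1998).

- Every open ball about zero has positive measure.
- A Borel set invariant under Cameron–Martin shifts has measure zero or one.
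- A continuous seminorm $\Omega$ bounded by $b$ on the Cameron–Martin unit ball satisfies $P(\Omega>\mathbb E\Omega+x)\le e^{-x^2/(2b^2)}$.

### A.2 Proof of Lemma 1

*Part (i).* Let $\mathcal N_d(h)$ be the number of balls of radius $h\le1$ needed to cover $R_d$. Cut $I_d$ into $\lceil h^{-\alpha}\rceil$ equal pieces. The image of a piece with oscillation $o$ needs at most $C(1+o/h)^m$ balls. So (G3) gives $\|\mathcal N_d(h)\|_2\le Ch^{-\alpha}$. In particular, $\mathbb EN_0\le C$.

Condition on $Z^\circ$. The two covers are then fixed, apart from the translation $\xi$ of the second. A given pair of centres, one from each cover, lies within $Ch$ with probability at most $Ch^m$. Every point counted by $N_k$ arises from such a pair with $h=h_k$, and each pair accounts for at most $C$ points. Hence

$$
\mathbb EN_k\le Ch_k^m\,\mathbb E\{\mathcal N_0(h_k)\mathcal N_1(h_k)\}\le Ch_k^{m-2\alpha}.
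$$

Similarly, $P\{\operatorname{dist}(Z_t,R_0)<2h\}\le Ch^m\mathbb E\mathcal N_0(h)\le Ch^{m-\alpha}$ for $t\in I_1$.

*A bound across scales.* Divide $\mathcal I=I_0\times I_1$ dyadically, so that generation $j$ consists of $4^j$ congruent closed rectangles. For a rectangle $Q$ of generation $j$, let $O(Q)$ be $2^{jH}$ times the sum of the oscillations of $Z$ on its two sides. Then $V(Q)$ has diameter at most $2^{-jH}O(Q)$. Along a chain $Q_0\supset Q_1\supset\cdots$, write $O_j=O(Q_j)$.

Let $O_j(g)$ be the same quantity for a function $g$ in the Cameron–Martin unit ball. We claim that

$$
\sum_jO_j(g)^2\le C. \tag{9}
$$

Split $Z$ into independent spectral bands $Z^{(i)}$, supported on $|\lambda|\le1$ for $i=0$ and on $2^{i-1}<|\lambda|\le2^i$ for $i\ge1$. Then

$$
\|Z^{(i)}_t-Z^{(i)}_{t'}\|_2\le C2^{-iH}\min(1,2^i|t-t'|).
$$

Write $g(t)=\mathbb E(Z_t\Xi)$ with $\|\Xi\|_2\le1$. Let $x_i$ be the norm of the projection of $\Xi$ on band $i$, so that $\sum_ix_i^2\le1$. Then

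$$
O_j(g)\le C\sum_ix_i2^{(j-i)H}\min(1,2^{i-j}).
$$

Since $0<H<1$, Young's convolution inequality gives (9).

*Part (ii).* Fix a chain and $\epsilon>0$. The rescaled increment processes on the two sides of $Q_j$ form a tight family of centred Gaussian elements of $C([0,1];\mathbb R^{2m})$. Every weak limit charges every open ball about zero, so $\inf_jP(O_j<\epsilon)>0$. Thus $\{\liminf_jO_j\le\epsilon\}$ has positive probability. By (9) this event is invariant under Cameron–Martin shifts, so it has probability one. Hence $\liminf_jO_j=0$ almost surely.

Now subdivide $\mathcal I$, stopping at a rectangle as soon as $O(Q)\le\epsilon$. Since $mH\ge2$, the image of a rectangle of generation $j$ has volume at most $C4^{-j}O(Q)^m$. The stopped rectangles therefore contribute total volume at most $C\epsilon^m$.

Let $p_k$ be the expected fraction of $\mathcal I$ not stopped by generation $k$. Fubini's theorem and the first paragraph give $p_k\to0$. By Cauchy–Schwarz and (G3), the remaining rectangles contribute expected volume at most $C\sqrt{p_k}$. So $V(\mathcal I)$ is almost surely null. As $\mathcal M=\{0\in V(\mathcal I)\}$, (G2) gives $P(\mathcal M)=0$.

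*Part (iii).* Let $\varphi_\sigma$ be the $N(0,\sigma^2\mathrm{Id})$ density. For a rectangle $Q$, let $\mu_Q$ be the image under $V$ of the uniform law on $Q$, and put

$$
\mathcal E(Q)=\lim_{\sigma\downarrow0}\iint\varphi_\sigma(x-y)\,\mu_Q(dx)\mu_Q(dy).
$$

By Plancherel's theorem this limit is monotone. If it is finite, $\mu_Q$ has a density with squared $L^2$ norm $\mathcal E(Q)$. By Cauchy–Schwarz, that density is positive on a set of volume at least $1/\mathcal E(Q)$.

By (G1), $V-V'$ has a density bounded by $C\sigma_+^{-m}$. This bound is integrable over the four times because $mH<2$. Hence $\mathbb E\mathcal E(\mathcal I)<\infty$, and $\mu_{\mathcal I}$ almost surely has a density $\Lambda$. The compact set $V(\mathcal I)$ then has positive volume, and (G2) gives $0<P(\mathcal M)<1$.

It remains to show that $\Lambda>0$ almost everywhere on $V(\mathcal I)$. Given a chain, remove from each side of $Q_{j-1}$ the corresponding side of $Q_j$, and keep the middle third of what remains. Let $Q_j^*$ be the product of the two resulting intervals. Each side of $Q_j^*$ is at least its own length away from all other sides of the rectangles $Q_1^*,Q_2^*,\dots$.

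Pick two points in each of $Q_1^*,\dots,Q_k^*$, and form the $k$ differences of $V$. By (G1), the conditional covariance of the $j$th difference given the others is at least $c\sigma_{+,j}^2\mathrm{Id}$. Their joint density is therefore at most $\prod_jC\sigma_{+,j}^{-m}$. Averaging over the points and applying Fatou's lemma,

$$
\mathbb E\prod_{j=1}^k2^{-jHm}\mathcal E(Q_j^*)\le C^k.
$$

By Markov's inequality, the product exceeds $(8C)^k$ with probability at most $8^{-k}$.

Next, $\Omega_k=(\sum_{j<k}O_j^2)^{1/2}$ has mean at most $C\sqrt k$. By (9) and Gaussian concentration, $P(\Omega_k>C'\sqrt k)\le8^{-k}$ for a suitable $C'$. Also $\prod_{j<k}O_j\le(\Omega_k^2/k)^{k/2}$.

There are $4^k$ chains of length $k$. Put $s_j=2^{-(j-1)H}O_{j-1}$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all chains,

$$
\prod_{j=1}^ks_j^m\,\mathcal E(Q_j^*)\le C^k.
$$

The factors are positive. So along every chain, $s_j^m\mathcal E(Q_j^*)\le2C$ for infinitely many $j$.

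Take any $x\in V(\mathcal I)$ and a chain shrinking to a preimage of $x$. The ball of radius $s_j$ about $x$ contains $V(Q_j^*)$, and $s_j\to0$ by continuity. For infinitely many $j$, the set $\{\Lambda>0\}$ fills volume at least $s_j^m/(2C)$ of this ball. Thus $x$ is not a density point of $\{\Lambda=0\}$. By Lebesgue's density theorem, $V(\mathcal I)\cap\{\Lambda=0\}$ is null.

The non-Lebesgue points of $\Lambda$, and the points of $V(\mathcal I)$ with Lebesgue value zero, therefore form a null set that translates with $V$. By (G2) it almost surely misses the origin. ∎

### A.3 Proof of Lemma 2

*The outcome laws.* Let $X$ be constant and $\gamma=1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Following the tail perturbations of Hall and Welsh (1984), define

$$
\bar F_\eta(y)=y^{-1}\exp\Big\{\sum_l\eta_l\chi(y/u_l)\Big\},\qquad y\ge1,\quad |\eta_l|\le c_0u_l^{-\rho}. \tag{10}
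$$

The thresholds are geometrically separated, so $\sum_l|\eta_l|\le Cc_0$. For small $c_0$, (10) is a survival function, with positive density

$$
p_\eta(y)=\frac{\bar F_\eta(y)}y\Big\{1-\sum_l\eta_l\frac y{u_l}\chi'(y/u_l)\Big\}.
$$

It follows that $|\sqrt{p_\eta}-\sqrt{p_{\eta'}}|\le Cy^{-1}\sum_l|\eta_l-\eta_l'|\mathbf 1\{y>u_l\}$. Using the separation again, the Hellinger distance satisfies

$$
d_{\rm Hel}^2(p_\eta,p_{\eta'})\le C\sum_{l,l'}\frac{|\eta_l-\eta_l'||\eta_{l'}-\eta_{l'}'|}{\max(u_l,u_{l'})}\le C\sum_l\frac{(\eta_l-\eta_l')^2}{u_l}. \tag{11}
$$

*The prior.* Randomising a nuisance function is a standard device (see Robins et al., 2009). For $j\in\mathbb Z^m$, let $\psi_{kj}(z)=\prod_{r=1}^m(1-|2^kz_r-j_r|)_+$. For each $k$, these functions form a partition of unity. Put

$$
f_l=\sum_kb_{lk}\sum_j\omega_{lkj}\psi_{kj},
$$

where the $\omega_{lkj}$ are independent of each other and of $Z$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|f_l\|_\infty\le\sum_kb_{lk}$, and the $s$-Hölder seminorm of $f_l$ is at most $C\sum_kb_{lk}2^{ks}$.

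Under the null, take $\eta_l=f_l(z)$. Under the alternative, take $\eta_l=f_l(z)+d\theta_l$. Then (1) holds with $\kappa=\exp(\sum_lf_l)$, and with $\theta=0$ or $\theta=\sum_l\theta_l$. The remainder satisfies

$$
|B_d|\le2\sum_{l:\,2u_l>y}|\eta_l|\le Cc_0y^{-\rho}.
$$

By (5), all these laws belong to $\mathcal P$ when $c_0$ is small.

*Separating the paths.* Condition on $Z$. Let $g_k$ be the sum of those $\psi_{kj}$ that vanish on all of $R_0$, and let $g_{-1}=0$. Then $0\le g_k\le1$ and $g_k=0$ on $R_0$. Moreover, $g_k=1$ at distance $2h_k$ or more from $R_0$.

Both $g_k$ and $g_{k-1}$ are multilinear on the cubes of the lattice $h_k\mathbb Z^m$. Therefore

$$
g_k-g_{k-1}=\sum_jv_{kj}\psi_{kj},\qquad v_{kj}=(g_k-g_{k-1})(h_kj)\in[-1,1].
$$

Suppose $\psi_{kj}(z)>0$ for some $z\in R_0$. Then $g_k(h_kj)=0$. Also $0=g_{k-1}(z)=\sum_{j'}g_{k-1}(h_kj')\psi_{kj'}(z)$ forces $g_{k-1}(h_kj)=0$. Hence $v_{kj}=0$. For $k\ge1$, we also have $v_{kj}=0$ whenever $h_kj$ is at least $4h_k$ from $R_0$.

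Now reset $v_{kj}$ to zero whenever $\psi_{kj}$ vanishes on $R_1$. This does not change the sum on $R_0\cup R_1$, and it leaves at most $N_k$ nonzero coefficients at level $k$.

*Comparing the mixtures.* Under the alternative, shift $\omega_{lkj}$ by $-\theta_lv_{kj}/b_{lk}$ for $k\le k_l$. The square root of the prior density is Lipschitz and compactly supported. So the squared Hellinger distance between the shifted and original priors is at most

$$
C\sum_l\theta_l^2\sum_{k\le k_l}N_k/b_{lk}^2.
$$

After the shift, the parameters on the paths are $\eta_l=f_l+\theta_l(d-g_{k_l})$, which still obey the bounds in (10). They agree with the null parameters in period $0$. In period $1$, layer $l$ differs by at most $\theta_l$, and at no more than $nT_{k_l}$ observations. By (11), for each $\omega$, the squared Hellinger distance between the two sample laws is at most $C\sum_l\theta_l^2nT_{k_l}/u_l$.

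By the triangle inequality, the null and alternative mixtures given $Z$ are within $C\sqrt U$ in total variation. The two error probabilities of any test then sum to at least $(1-C\sqrt U)_+$. Integrating over $E$ proves the bound.

For the last assertion, the survival function equals $e^\eta/t$ for $t\ge2$. The squared Hellinger distance between the laws of $\max(Y,y)$ is

$$
\frac{(e^{\eta/2}-e^{\eta'/2})^2}y+\Big(\sqrt{1-e^\eta/y}-\sqrt{1-e^{\eta'}/y}\Big)^2\le\frac{C(\eta-\eta')^2}y.
$$

Use this in place of (11). ∎

### A.4 A cancellation lemma

For a function $\phi(z_0,z_1)$, write

$$
\langle\phi\rangle_n=n^{-2}\sum_{i,j}\phi(Z_{0,i},Z_{1,j}).
$$

Let $\langle\phi\rangle_\infty$ be the corresponding average over $I_0\times I_1$. Let $\phi^\sigma$ be the convolution of $\phi$ with $\varphi_\sigma$ in each argument, with $\phi^0=\phi$. Call $\phi$ *balanced at scale $h$* if

$$
|\phi^\sigma(x,y)|\le C(1+\sigma/h)^{-J}\varphi_{C(h+\sigma)}(x-y),\qquad 0\le\sigma\le1. \tag{12}
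$$

Put $\ell(h)=\int_0^1(h+t^H)^{-m}dt$. For $h\le1$, this has order $1$, $\log(2/h)$ or $h^{\alpha-m}$, according as $m<\alpha$, $m=\alpha$ or $m>\alpha$.

**Lemma 3.**

(i) If $g$ is measurable and $|g|\le C$, then $g(z_d)K^{(l)}(z_0-z_1)$ is balanced at scale $h_l$.

(ii) For $h\le1$, the function $h^{-s}\{\bar\kappa(z_0)-\bar\kappa(z_1)\}K_h(z_0-z_1)$ is balanced at scale $h$.

(iii) Let $\phi$ and $\phi'$ be balanced at scales $h$ and $h'$, with $n^{-H}\le h'\le h\le1$. Then

$$
|\mathbb E\langle\phi\rangle_n\langle\phi'\rangle_n|\le C(h')^\alpha\ell(h).
$$

This includes the case $n=\infty$.

*Proof.* In (i) and (ii), the function is bounded by $C\varphi_{Ch}(z_0-z_1)$, where $h$ is the stated scale. This gives (12) for $\sigma\le h$, and it settles the case $l=0$.

Let $D_h=K_h*\varphi_\sigma-\varphi_\sigma$. For $h\le2\sigma$, Taylor's theorem and the vanishing moments give

$$
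|D_h|\le C(h/\sigma)^{J+1}\varphi_{2\sigma}.
$$

For (i), convolve first in the argument on which $g$ does not depend. This replaces $K^{(l)}$ by $D_{h_l}-D_{h_{l-1}}$. Now bound $|g|$ by $C$ and convolve in the other argument.

For (ii), the convolution of $\{\bar\kappa(z_0)-\bar\kappa(z_1)\}K_h(z_0-z_1)$ at $(x,y)$ equals

$$
\int\{\bar\kappa(w)-\bar\kappa(x)\}\{\varphi_\sigma(x-w)D_h(y-w)-\varphi_\sigma(y-w)D_h(x-w)\}\,dw.
$$

By the Hölder condition, this is at most $C\sigma^s(h/\sigma)^{J+1}\varphi_{C\sigma}(x-y)$ in absolute value. Since $s\le1$, we have $\sigma^s(h/\sigma)\le h^s$ for $\sigma\ge h$. This gives (12).

For (iii), fix four times as in (G4), and let $\Sigma$ be the covariance of the four values of $Z$. Take $\sigma=c\sigma_-\le1$, with $c$ so small that $\Sigma-\sigma^2\mathrm{Id}\succeq\Sigma/2$. Write the four values as a Gaussian vector with covariance $\Sigma-\sigma^2\mathrm{Id}$, plus independent $N(0,\sigma^2\mathrm{Id})$ noise.

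Averaging over the noise replaces $\phi$ and $\phi'$ by their convolutions. The density bounds of (G4) still hold for the remaining vector. So (12) gives

$$
|\mathbb E\,\phi(Z_{t_0},Z_{t_1})\phi'(Z_{t_0'},Z_{t_1'})|\le C(1+\sigma_-/h')^{-J}\min(h^{-m},\sigma_+^{-m}).
$$

The right-hand side is at most

$$
C\sum_{d=0}^1\big(1+|t_d-t_d'|^H/h'\big)^{-J}\big(h+|t_{1-d}-t_{1-d}'|^H\big)^{-m}.
$$

Now average over the times. Since $J>\alpha$, the first factor averages to at most $1/n+C(h')^\alpha\le C(h')^\alpha$. The second averages to at most $h^{-m}/n+C\ell(h)\le C\ell(h)$, because $\ell(h)\ge ch^{\alpha-m}$. ∎

### A.5 Proof of Theorem 2

Put $v_l^2=h_l^\alpha\ell(h_l)$ and $\varepsilon_l=a_lv_l$. Since $m<2\alpha$, the $v_l$ decay geometrically. By (3) and the order of $\ell$,

$$
\varepsilon_l^2=\frac{\ell(h_l)}{nq_l},\qquad
\sum_{l=0}^L\varepsilon_l^2=n^{-2/\beta}\sum_{l=0}^Lh_l^{\alpha-2\alpha/\beta}\ell(h_l)\asymp r_n^2. \tag{13}
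$$

*Step 1: thresholds and tail index.* For large $y$, the conditional mean of $\bar F_n(y)$ given $Z$ is $\kappa_ny^{-1/\gamma}\{1+O(y^{-\rho/\gamma})\}$, where $\kappa_n\asymp1$ does not depend on $y$. The conditional variance is at most $Cy^{-1/\gamma}/n$.

Chebyshev's inequality and monotonicity show that $\hat u_0\asymp q_0^{-\gamma}$ with probability tending to one. This leaves a bounded number of possible dyadic values. By a union bound, we may treat $\hat u_0=u_0$ as deterministic. All the thresholds $\hat u_l=u_l$ are then deterministic, with

$$
u_l\asymp q_l^{-\gamma},\qquad |\log(u_l/u_0)|\le Cl.
$$

The same mean and variance bounds give $1/\hat\gamma-1/\gamma=O_P(a_0)$, since $q_0^\rho=(nq_0)^{-1/2}=a_0$.

*Step 2: known nuisance parameters.* Take $\hat\pi_d=\pi_d$, and let $S_d=\sum_lu_l^{1/\gamma}G_{d,l}$. By (1) and telescoping,

$$
\mathbb E(S_d\mid Z)=e^{d\theta/\gamma}\Big\{\Gamma_{d,n}+\sum_la_l\langle\phi_l\rangle_n\Big\},\qquad
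\Gamma_{d,n}=\langle\bar\kappa(z_d)K_{h_L}(z_0-z_1)\rangle_n.
$$

Here

$$
\phi_l(z_0,z_1)=K^{(l)}(z_0-z_1)\;a_l^{-1}\!\int\kappa(x,z_d)B_d(u_l,x,z_d)\,\bar P(dx)
$$

is balanced at scale $h_l$, by Lemma 3(i). Since $\ell$ is decreasing, Lemma 3(iii) gives

$$
\mathbb E\Big(\sum_la_l\langle\phi_l\rangle_n\Big)^2\le C\sum_{l\le k}a_la_kh_k^\alpha\ell(h_l)\le C\sum_{l\le k}\varepsilon_l\varepsilon_k2^{-\alpha(k-l)/2}\le Cr_n^2.
$$

By (G4), $\mathbb E|W_l(d,i)|\le C$ and $\mathbb EW_l(d,i)^2\le C\ell(h_l)$. For $l\le k$, an outcome exceeds both $u_l$ and $u_k$ with conditional probability at most $Cq_l$. Conditional independence, (3) and (13) therefore give

$$
\mathbb E\operatorname{Var}(S_d\mid Z)\le C\sum_{l\le k}\frac{\sqrt{\ell(h_l)\ell(h_k)}}{nq_k}=C\sum_{l\le k}\varepsilon_l\varepsilon_k\sqrt{q_l/q_k}\le Cr_n^2.
$$

Finally, Lemma 3(ii) and (iii) give $\|\Gamma_{1,n}-\Gamma_{0,n}\|_2\le Ch_L^sv_L\le Cr_n$. Hence

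$$
S_d=e^{d\theta/\gamma}\Gamma_{0,n}+O_P(r_n). \tag{14}
$$

*Step 3: estimated nuisance parameters.* Applied to a single level, the same bounds give $\|u_l^{1/\gamma}G_{d,l}\|_2\le Cv_l$. With probability tending to one, $L|1/\hat\gamma-1/\gamma|\le1$. On that event,

$$
|u_0^{1/\gamma}\hat S_d-S_d|\le C\,|1/\hat\gamma-1/\gamma|\sum_ll\,|u_l^{1/\gamma}G_{d,l}|=O_P(a_0),
$$

because $\sum_llv_l<\infty$.

Replacing $\pi_d$ by $\hat\pi_d$ changes $u_0^{1/\gamma}\hat S_d$ by at most

$$
O_P(n^{-1/2})\sum_l\frac{u_l^{1/\gamma}}n\sum_i|W_l(d,i)|\mathbf 1\{Y_{d,i}>u_l\}=O_P(n^{-1/2}\log n).
$$

Both errors are $O_P(r_n)$. So (14) holds with $u_0^{1/\gamma}\hat S_d$ in place of $S_d$.

*Step 4: the common factor.* Write $\Gamma_n^{(l)}=\langle\bar\kappa(z_0)K_{h_l}(z_0-z_1)\rangle_n$. Weight the uniform law on $\mathcal I$ by $\bar\kappa(Z_{t_0})$. Its image under $V$ has a density between $\Lambda/A$ and $A\Lambda$. By (G2), the origin is almost surely a Lebesgue point of this density. Thus $\Gamma_\infty^{(l)}$ converges almost surely, as $l\to\infty$, to a limit $\Gamma_\kappa\ge\Gamma/A$.

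For $l\le L$, telescoping and Lemma 3 give

$$
\|\Gamma_{0,n}-\Gamma_n^{(l)}\|_2+\|\Gamma_\kappa-\Gamma_\infty^{(l)}\|_2\le C\sum_{k>l}v_k.
$$

For fixed $l$, the Riemann sums $\Gamma_n^{(l)}$ converge almost surely to $\Gamma_\infty^{(l)}$. By equicontinuity, this convergence is uniform in $\bar\kappa$. Letting $n\to\infty$ and then $l\to\infty$, we obtain

$$
\Gamma_{0,n}\ge\Gamma/A-o_P(1).
$$

For each $\eta>0$, (14) now gives $\hat S_1/\hat S_0=e^{\theta/\gamma}+O_P(r_n)$ on $\{\Gamma>\eta\}$. Hence $\hat\theta=\theta+O_P(r_n)$ on that event. By Lemma 1(iii), $P(\mathcal M\cap\{\Gamma\le\eta\})\to0$ as $\eta\downarrow0$. This probability depends only on the law of $Z$, so the conclusion is uniform over $\mathcal P$. ∎

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

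Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Deuber, D., Li, J., Engelke, S. and Maathuis, M. H. (2024). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. *J. Amer. Statist. Assoc.* 119.

Dvoretzky, A., Erdős, P. and Kakutani, S. (1950). Double points of paths of Brownian motion in $n$-space. *Acta Sci. Math. (Szeged)* 12.

Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. *J. R. Stat. Soc. B* 78.

Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. *Econometrica* 75.

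Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12.

Hasselmann, K. (1976). Stochastic climate models. Part I. Theory. *Tellus* 28.

Honoré, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Klenke, A. and Mörters, P. (2005). The multifractal spectrum of Brownian intersection local times. *Ann. Probab.* 33.

Li, M. and Castro-Camilo, D. (2026). Tail-calibrated estimation of extreme quantile treatment effects. arXiv:2603.23309.

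Philip, S. et al. (2020). A protocol for probabilistic extreme event attribution analyses. *Adv. Stat. Climatol. Meteorol. Oceanogr.* 6.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Talagrand, M. (1998). Multiple points of trajectories of multiparameter fractional Brownian motion. *Probab. Theory Related Fields* 112.

Wang, X., Cai, J.-J., Wang, H. J., Shi, J. Q. and Tang, Y. (2026). Causal inference for heterogeneous extreme quantiles with heavy-tailed outcomes. arXiv:2609.03933.

Wu, D. and Xiao, Y. (2010). Regularity of intersection local times of fractional Brownian motions. *J. Theoret. Probab.* 23.

Yu, X. et al. (2026). A location-invariant estimator of extremal quantile treatment effects for heavy-tailed distributions. arXiv:2609.04018.

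Zhang, Y. (2018). Extremal quantile treatment effects. *Ann. Statist.* 46.

arXiv:2612.21045. Tail-based treatment effects under general domains of attraction: an integrated asymptotic framework.

arXiv:2612.24733. Estimation and inference for extremal quantile treatment effects under general tail conditions.

arXiv:2612.45279. Extrapolation beyond overlap: minimax risk and model sensitivity.
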